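\documentclass[conference]{IEEEtran}
\usepackage{cite, amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\us}{\underline{s}}
\newcommand{\rg}[1]{\mathring{#1}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\jb}[1]{\langle #1 \rangle}

\begin{document}
\title{Learning of Bilinear Koopman Models with Separate State and Input Features: Sharp Worst-Case Rates on a Reproducing Kernel Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilinear Koopman models can be learned by lifting $n$ states and $m$ inputs into separate Sobolev-type reproducing kernel Hilbert spaces (RKHSs) and regressing on the tensor product of the features. For kernels of order $s$, Morris, Ye, and Tang stated that the prediction error divided by $|(x,u)|$ is $O(h^{s-(n+m)/2})$, where $h$ is the fill distance. This paper determines the rates of their estimator for noise-free data on cubes, $s>(n+m)/2+1$, and dynamics whose state, input, and cross coefficients are $C^{s+1}$.
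Without regularization, the stated bound holds on a product grid, but the worst case over quasi-uniform samples has exact order $h^{1-\max(n,m)/2}$. It is attained by moving the grid points by at most $h^{3/2}$. When $m\geq\max(n,3)$, the predictions on these samples are unbounded as $h\to0$ for a generic member of an open set of systems satisfying their hypotheses.
The worst-case root mean squared error is also found for every regularization parameter in $[0,1]$. Its best order, $h^{(s+1)/2}$, is the square root of what other methods achieve.
For $N$ uniform random snapshots, the best order is $N^{-(s+1)/(2\max(n,m))}$ up to logarithms, so that separating the features replaces the dimension $n+m$ by $2\max(n,m)$.
\end{abstract}

\section{Introduction}
Kernel methods promise Koopman models whose errors can be certified from the geometry of the data. For a system with inputs,
\begin{equation}\label{eq:system}
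x^+=f(x,u),\quad x\in\X\subset\mR^n,\ u\in\U\subset\mR^m,
\end{equation}
it is desirable to lift the state and the input separately, so that the input remains available as a decision variable. This leads to models on tensor product spaces \cite{bevanda,lazar}. Morris, Ye, and Tang \cite{mym} combined this structure with the linear--radial kernels of \cite{tangye} and proposed to learn the bilinear model
\begin{equation}\label{eq:bilinear}
\rg\phi_{x^+}=M\rg\psi_{(x,u)},\quad
\rg\psi_{(x,u)}=(\rg\phi_x,\ \rg\varphi_u,\ \rg\phi_x\otimes\rg\varphi_u)
\end{equation}
by regularized least squares. For kernels of Sobolev order $s$ and dynamics of smoothness $s+1$, they state in \cite[\S III-C]{mym} that
\begin{equation}\label{eq:claim}
|\hat x^+-x^+|\leq C\,|(x,u)|,\quad C=O(h^{s-d/2}).
\end{equation}
Here $d=n+m$ and $h$ is the fill distance of the snapshots. They translate this into $C=O(N^{-(s/d-1/2)})$ for $N$ random snapshots.

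\par To see how far such a guarantee can go, three aspects have to be examined.

\paragraph{Targets outside the RKHS}
Fill-distance bounds for kernel Koopman models \cite{kohne,bold} rely on the target $g\circ f$ lying in the RKHS. The product of two Sobolev spaces of order $s$ requires $s$ derivatives in $x$ and $s$ in $u$ \emph{at the same time}. The proof of \cite[Lemma 5]{mym} counts only derivatives of total order $s$, and a target of smoothness $s+1$ need not lie in the product space. For radial kernels this would be harmless. On quasi-uniform points, their interpolants converge at the optimal rate for rougher targets \cite{nww} and, on compact manifolds, have bounded Lebesgue constants \cite{hnw}. For product kernels, the estimates that we know concern targets of mixed smoothness or structured points \cite{dtu,rw}.

\paragraph{Regularization of exact data}
For a target in the RKHS and exact data, the regularization parameter can be sent to zero without harming the fill-distance rate \cite{wr}. It is unclear whether this remains true for \eqref{eq:bilinear}.

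\paragraph{Random snapshots}
For targets in a space of mixed smoothness, random points are nearly optimal \cite{ku}. Rates outside the RKHS are usually expressed in the smoothness scale of the kernel \cite{fs}. The dynamics, however, are specified by their ordinary smoothness, and one needs to know whether the product structure itself costs accuracy.

\par The aim of this paper is to settle these questions by matching upper and lower bounds, for noise-free data on cubes. Table~\ref{tab} lists the results when both kernels have order $s>d/2+1$ and the dynamics lie in the class $\cC^{s+1}$ of \S\ref{sec:prelim}, which is contained in the class of \cite{mym}. The theorems also allow unequal orders. For comparison, local polynomial methods achieve $h^{s+1}$, or $N^{-(s+1)/d}$, on every quasi-uniform sample \cite{wendland}.

\begin{table}[ht]
\caption{Worst-case errors of the learned model. Here $p=\max(n,m)$, $\beta$ is the regularization parameter, $C$ is the constant in \eqref{eq:claim}, and RMSE is the root mean squared error.}\label{tab}
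\centering
\begin{tabular}{llll}
\hline
Snapshots & $\beta$ & Error & Order\\
\hline
Product grid & $0$ & $C$ & at most $h^{s-d/2}$\\
Worst quasi-uniform & $\leq h^{4s}$ & $C$ & $h^{1-p/2}$\\
Worst quasi-uniform & $\leq h^{4s}$ & RMSE & $h$\\
Worst quasi-uniform & best & RMSE & $h^{(s+1)/2}$\\
I.i.d.\ uniform & best & RMSE & $N^{-(s+1)/(2p)}$, up to logs\\
\hline
\end{tabular}
\end{table}

\par The upper bounds use standard tools, namely sampling inequalities \cite{wr,alt} and concentration of empirical covariances \cite{oliveira,bach}. Bounding the norm of an interpolant by that of a sum of bumps is also known, notably from work on noisy labels \cite{rz,buchholz}. The main new ingredients are two constructions that disguise \emph{exact} data as a function oscillating in only one of $x$ and $u$. To our knowledge, the resulting lower bounds and the divergence are new.

\section{Preliminaries}\label{sec:prelim}

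\subsection{The Learned Model as a Scalar Regression}
Let $\X=[-1,1]^n$, $\U=[-1,1]^m$, $\D=\X\times\U$, and $z=(x,u)$. Let $\kappa$ and $\varkappa$ be kernels whose RKHSs are $H^\sigma(\X)$ and $H^\tau(\U)$, up to equivalent norms, and put $\cT=H^\sigma(\X)\otimes H^\tau(\U)$. The linear--radial kernels are $\rg\kappa=(x^\top x')\kappa$ and $\rg\varkappa=(u^\top u')\varkappa$, with RKHSs $\rg\cH_x$ and $\rg\cH_u$.

\par The feature $\rg\psi$ has the kernel $\rg\kappa+\rg\varkappa+\rg\kappa\rg\varkappa$. Its RKHS $\cH$ consists of the functions
\begin{equation}\label{eq:form}
\textstyle F=\sum_i x_ia_i(x)+\sum_j u_jb_j(u)+\sum_{i,j}x_iu_jc_{ij}(x,u)
\end{equation}
with $a_i\in H^\sigma$, $b_j\in H^\tau$, and $c_{ij}\in\cT$. Its norm is equivalent to the infimum, over such representations, of the sum of the norms of the coefficients.

\par We define the Banach space $\cC^r$ in the same way, with all coefficients in the H\"older space $C^r$. It is contained in the class $\rg C^r(\X\times\U)$ of \cite{mym}.

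\par Given samples $z_1,\dots,z_N$, the estimator $\hat M$ of \cite{mym} minimizes
$$\textstyle\frac1N\sum_i\norm{M\rg\psi_{z_i}-\rg\phi_{f(z_i)}}^2+\beta\norm{M}_{\rm HS}^2.$$
By the normal equations, its prediction $\jb{g,\hat M\rg\psi_z}$ of an observable $g\in\rg\cH_x$ equals $\hat F(z)$, where $F=g\circ f$ and
\begin{equation}\label{eq:krr}
\hat F=\arg\min_{G\in\cH}\ \norm{G-F}_N^2+\beta\norm{G}_\cH^2 .
\end{equation}
Here $\norm{G}_N^2=\frac1N\sum_iG(z_i)^2$. For $\beta=0$, $\hat F$ is the interpolant of least norm. Taking the coordinates for $g$ gives the predicted state $\hat f(z)$, so it suffices to study \eqref{eq:krr}.

\par If $G\in\cH$ agrees with $F$ on the samples, then for all $\beta\geq0$,
\begin{equation}\label{eq:compare}
\norm{\hat F}_\cH\leq\norm{G}_\cH,\qquad \norm{\hat F-F}_N\leq\sqrt\beta\,\norm{G}_\cH .
\end{equation}

\par We write $\norm{\cdot}_2$ for the norm of $L^2(\D)$ with the uniform probability measure. The proportional error is
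$$\sC(F)=\sup_{z\neq0}|\hat F(z)-F(z)|/|z|.$$
Thus $\norm{\hat F-F}_2\leq\norm{\hat F-F}_\infty\leq\sqrt d\,\sC(F)$. Throughout, we assume
\begin{equation}\label{eq:A}
\sigma,\tau>d/2+1,\qquad \max(\sigma,\tau)<r<\sigma+\tau,
\end{equation}
and abbreviate
\begin{gather*}
S=\sigma+\tau,\qquad \us=\min(\sigma,\tau),\\
\mu=\min(\sigma-\tfrac n2,\ \tau-\tfrac m2),\qquad \nu=\min(\tfrac\sigma n,\ \tfrac\tau m).
\end{gather*}
The setting of \cite{mym} is $\sigma=\tau=s$ and $r=s+1$. Constants in $\lesssim$ and $\asymp$ depend only on $n$, $m$, $r$, and the kernels, unless stated otherwise. Problem \eqref{eq:krr} is symmetric in the roles of $x$ and $u$.

\par The number $h$ is always a sufficiently small negative power of $2$. An \emph{$h$-net} is a sample whose points are at least $h/2$ apart and which comes within $2h$ of every point of $\D$, both in the maximum norm. Then $N\asymp h^{-d}$. The \emph{grid} is $h\mathbb Z^d\cap(-1,1)^d$. Moving its points by at most $h/4$ gives an $h$-net.

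\subsection{Tensor Product Norms}
Write $\zeta=(\xi,\eta)$ for the frequency dual to $(x,u)$, $\widetilde F$ for the Fourier transform, and $\jb{\xi}=(1+|\xi|^2)^{1/2}$. Up to equivalence, $\norm{F}_\cT$ is the least value of $\norm{\jb\xi^\sigma\jb\eta^\tau\widetilde F}_{L^2}$ over the extensions of $F$ to $\mR^d$. Fix an integer $k>\max(\sigma,\tau)$.

\begin{lemma}\label{lem:norms}
(i) $\norm{F}_{H^{\us}(\D)}\lesssim\norm{F}_\cT\lesssim\norm{F}_\cH$. If $F$ vanishes unless $x_1,u_1\geq1/10$, then also $\norm{F}_\cH\lesssim\norm{F}_\cT$ and $\norm{F}_{\cC^r}\lesssim\norm{F}_{C^r}$.

(ii) For $F$ smooth on $\mR^d$ and $a,b\in(0,1]$,
$$\norm{F}_\cT\lesssim a^{-\sigma}b^{-\tau}\!\!\sum_{|\alpha|,|\alpha'|\leq k}\!\!\norm{(a\partial_x)^\alpha(b\partial_u)^{\alpha'}F}_{L^2([-2,2]^d)} .$$

(iii) For $F\in\cT$ and a cube $I\subset\D$ of side $\ell$, there is a polynomial $P$ of degree less than $k$ such that
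$$|F-P|+\ell|\nabla(F-P)|\lesssim\ell^\mu\norm{F}_\cT\quad\text{on }I.$$
The same holds in $H^\sigma(\X)$ and $H^\tau(\U)$, with exponents $\sigma-n/2$ and $\tau-m/2$.
\end{lemma}
\begin{proof}
For (i), use $\jb\zeta\leq\jb\xi\jb\eta$ and the fact that smooth functions of $x$ or of $u$ are multipliers of $\cT$. For the converse inequalities, write $F=x_1u_1c$. For (ii), multiply by a fixed cutoff and use $\jb\xi^\sigma\leq a^{-\sigma}\jb{a\xi}^k$ and its analog in $\eta$.

For (iii), let $P$ be the Taylor polynomial, at a point of $I$, of the part of $F$ with frequencies $|\zeta|\leq1/\ell$. The left-hand side is $\lesssim\int q(\ell|\zeta|)|\widetilde F|$, where $q(t)=\min(t,t^k)$. We have $q(\ell|\zeta|)\lesssim q(\ell|\xi|)+q(\ell|\eta|)$. Since $1<\sigma-n/2<k$,
$$\textstyle\int q(\ell|\xi|)^2\jb\xi^{-2\sigma}d\xi\lesssim\ell^{2\sigma-n},$$
and similarly in $\eta$. The Cauchy--Schwarz inequality finishes the proof.
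\end{proof}

\par Fix a smooth bump $0\leq\varrho\leq1$ with $\varrho(0)=1$, supported where all coordinates lie in $(-1/4,1/4)$. On an $h$-net, the function
$$\textstyle\Pi F=\sum_iF(z_i)\varrho((z-z_i)/h)$$
interpolates $F$ by bumps with disjoint supports. Hence
\begin{equation}\label{eq:bumps}
\norm{\Pi F}_\infty+h^r\norm{\Pi F}_{C^r}+h^S\norm{\Pi F}_\cT\lesssim\max_i|F(z_i)| .
\end{equation}
Also fix a smooth $0\leq\theta\leq1$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/5,\infty)$, and put $\Theta(z)=\theta(x_1)\theta(u_1)$.

\subsection{Waves and Their Detection}
Let $0\leq\vartheta\leq1$ be smooth, equal to $0$ on $(-\infty,5/4]$ and to $1$ on $[3/2,\infty)$. For $\omega\geq1$, define the wave
$$w_\omega(z)=\vartheta(x_1+u_1)\cos\big(\omega(x_1+u_1)\big).$$
On $\D$ it vanishes unless $x_1,u_1\geq1/4$. By Lemma~\ref{lem:norms}, $\norm{w_\omega}_{\cC^r}\lesssim\omega^r$ and $\norm{w_\omega}_\cH\lesssim\omega^S$.

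\begin{lemma}\label{lem:poisson}
Let $\chi\in C_c^\infty(\mR^l)$, $t>l/2$, and $\omega\geq1$. The function $\chi(y)e^{-i\omega y_1}$ has $H^{-t}$-norm at most $C_{\chi,t}\,\omega^{-t}$. If $\omega\leq\pi/h$, the same holds for the measure $h^l\sum_{y\in h\mathbb Z^l}\chi(y)e^{-i\omega y_1}\delta_y$.
\end{lemma}
\begin{proof}
By Poisson summation, the transform of the measure is $\sum_{j\in\mathbb Z^l}\widetilde\chi(\xi-\xi_j)$, where $\xi_j=2\pi j/h-\omega\se_1$ and $\se_1$ is the first basis vector. The sum $\sum_j|\widetilde\chi(\xi-\xi_j)|$ is uniformly bounded. The squared norm is therefore at most a constant times
$$\textstyle\sum_j\int|\widetilde\chi(\xi-\xi_j)|\jb\xi^{-2t}d\xi\leq C_{\chi,t}\sum_j\jb{\xi_j}^{-2t}.$$
Now use $|\xi_j|\geq\omega\max(1,|j|)$. For the function, only the term $j=0$ occurs.
\end{proof}

\par From now on, $\chi\geq0$ is a fixed smooth function of integral one, supported in $(3/4,1)^n$ or $(3/4,1)^m$ according to its argument. Put
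$$\textstyle\Lambda_\omega F=\int\chi(x)\chi(u)e^{-i\omega(x_1+u_1)}F(z)\,dz,$$
and let $\Lambda^h_\omega F$ be the Riemann sum of this integral on the grid. For $\Lambda=\Lambda_\omega$, and for $\Lambda=\Lambda_\omega^h$ with $\omega\leq1/h$, Lemma~\ref{lem:poisson} gives
\begin{equation}\label{eq:detect}
|\Lambda F|\lesssim\omega^{-S}\norm{F}_\cT,\qquad \Lambda w_\omega\to\tfrac12\ \text{ as }\omega\to\infty .
\end{equation}
Consequently, there are $c_0,\omega_0>0$ such that, for $\omega\geq\omega_0$,
\begin{equation}\label{eq:principle}
\norm{G}_\cH\leq c_0\omega^S\ \Longrightarrow\ \norm{G-w_\omega}_2\gtrsim1 .
\end{equation}

\section{Learning from Quasi-Uniform Snapshots}\label{sec:nets}
This section finds what the fill distance guarantees, first for small regularization and then for arbitrary regularization.

\subsection{Sharp Proportional Error and Divergence}
\begin{theorem}\label{th:sup}
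Assume \eqref{eq:A} and $0\leq\beta\leq h^{2S}$.

(i) On every $h$-net, $\sC(F)\lesssim h^{r+\mu-S}\norm{F}_{\cC^r}$.

(ii) One can move each grid point by at most $h^{3/2}$, independently of $\beta$, so that some $F$ with $\norm{F}_{\cC^r}\leq1$ has $\norm{\hat F-F}_\infty\gtrsim h^{r+\mu-S}$.

(iii) On the unperturbed grid with $\beta=0$, $\sC(F)\lesssim h^{\us-d/2}\norm{F}_{\cC^r}$.
\end{theorem}

\par In the setting of \cite{mym}, the exponent in (i) and (ii) is $1-\max(n,m)/2$, however large $s$ is.

\par The example in (ii) amplifies the data twice. An oscillation in both variables has norm $h^{-S}$ per unit amplitude, while an oscillation in $x$ alone has norm $h^{-\sigma}$. Shifting every other row of the grid makes the regression mistake a tiny oscillation of the first kind for a much larger one of the second kind. One further row then forces this false oscillation to be cancelled by a still larger spike in $u$. We first prepare two lemmas for the upper bounds.

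\begin{lemma}\label{lem:approx}
Let $\norm{F}_{\cC^r}\leq1$ and $\omega\geq1$. There is $F_\omega\in\cH$ with
$$|F-F_\omega|\lesssim\omega^{-r}|z|,\qquad\norm{F_\omega}_\cH\lesssim\omega^{S-r}.$$
For $\omega=1/h$, it can be chosen to agree with $F$ on a given $h$-net.
\end{lemma}
\begin{proof}
Keep $a_i$ and $b_j$ in \eqref{eq:form}, which lie in $H^\sigma$ and $H^\tau$ by \eqref{eq:A}. Extend each $c=c_{ij}$ to a compactly supported $C^r$ function. Its Littlewood--Paley piece at frequency $2^l$ is $O(2^{-lr})$ in both $L^\infty$ and $L^2$.

Replace $c$ by the sum $c'$ of the pieces with $2^l\leq\omega$. Then $\norm{c-c'}_\infty\lesssim\omega^{-r}$ and $\norm{c'}_\cT\lesssim\norm{c'}_{H^S}\lesssim\omega^{S-r}$. For the last assertion, use $c'+\Pi(c-c')$ and \eqref{eq:bumps}.
\end{proof}

\begin{lemma}\label{lem:prop}
Let $G\in\cH$ and $E\geq h^\mu\norm{G}_\cH$. If $|G|\leq Eh$ on an $h$-net, then $|G(z)|\lesssim E|z|$ on $\D$. The same holds in $\rg\cH_x$ and $\rg\cH_u$, with $\mu$ replaced by $\sigma-n/2$ and $\tau-m/2$.
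\end{lemma}
\begin{proof}
By \eqref{eq:form}, $G$ is a sum of coordinate functions multiplied by elements of $\cT$ of norm $\lesssim\norm{G}_\cH$. Take a cube $I\subset\D$ of side $\Gamma h$ that contains $z$, and also contains $0$ if $|z|\leq h$. By Markov's polynomial inequality, for a large constant $\Gamma$, every polynomial of degree at most $k$ is bounded on $I$ by twice its maximum over the samples in $I$.

Lemma~\ref{lem:norms}(iii) gives such a polynomial $P$, with $P(0)=0$ and $|G(y)-P(y)|\lesssim E|y|$ on $I$. Thus $|P|\lesssim E(|z|+h)$ on the samples in $I$, and hence on $I$. This proves the claim if $|z|>h$. Otherwise, Markov's inequality gives $|\nabla P|\lesssim E$ on $I$, and so $|P(z)|\lesssim E|z|$. The proof for one factor is identical.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sup}(i) and (iii)]
Let $\norm{F}_{\cC^r}\leq1$. For (i), take the interpolating $F_{1/h}$ of Lemma~\ref{lem:approx}. By \eqref{eq:compare}, $G=\hat F-F_{1/h}$ satisfies $\norm{G}_\cH\lesssim h^{r-S}$ and $\norm{G}_N\lesssim h^r$. Hence $|G|\lesssim h^{r-d/2}$ on the samples. Since $S-\mu>d/2+1$, Lemma~\ref{lem:prop} applies with $E\asymp h^{r+\mu-S}$. Adding $|F-F_{1/h}|\lesssim h^r|z|$ proves (i).

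For (iii), let $I_x$ and $I_u$ denote least-norm interpolation on the two factors of the grid, for the kernels $1+\rg\kappa$ and $1+\rg\varkappa$. Each factor contains the origin. Therefore $I_x$ fixes constants and, for data vanishing at $0$, is the least-norm interpolation in $\rg\cH_x$; likewise for $I_u$. The space $\cH$ is the subspace of the RKHS of $(1+\rg\kappa)(1+\rg\varkappa)$ on which $F(0)=0$. It follows that $\hat F=I_xI_uF$.

Lemma~\ref{lem:prop} gives
$$|x_ia-I_x(x_ia)|\lesssim|x|h^{\sigma-n/2}\norm{a}_{H^\sigma},$$
and similarly for $I_u$. Apply this to the bump interpolant of a bounded function $a$, whose $H^\sigma$-norm is $\lesssim h^{-\sigma}\norm{a}_\infty$. The result is
$$|I_x(x_ia)|\lesssim|x|h^{-n/2}\norm{a}_\infty .$$
The first estimate handles the first two sums in \eqref{eq:form}. For a term $x_iu_jc$, write $1-I_xI_u=(1-I_x)+I_x(1-I_u)$. The slices of $c$ are uniformly bounded in $H^\sigma$ and $H^\tau$. The two parts are thus $\lesssim|x||u|h^{\sigma-n/2}$ and $\lesssim|x||u|h^{\tau-m/2-n/2}$, respectively.
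\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sup}(ii)]
By symmetry, let $\mu=\tau-m/2$. For a large constant $L$ chosen below, set
\begin{gather*}
\epsilon=Lh^\tau,\quad A=h^r/\epsilon,\quad B=Ah^{\mu-\sigma}=h^{r+\mu-S}/L,\\
\delta=h^{1/2},\quad \epsilon'=(A/B)\sin\pi\delta .
\end{gather*}
For small $h$, we have $\epsilon,\epsilon'\leq\delta$. Implied constants will not depend on $L$.

\emph{Step 1: Samples and target.}
A \emph{row} is the set of grid points $(\bar x,\bar u)$ with a given $\bar u$. Write $[\bar x]=(-1)^{\bar x_1/h}$ and $[\bar u]=(-1)^{\bar u_1/h}$. Let $u_*=(7/8,\dots,7/8)$, so that $[u_*]=1$.

In each row $\bar u\neq u_*$, move $\bar x$ to $\bar x+t_{\bar u}h\se_1$, where $t_{\bar u}=0$ if $[\bar u]=1$ and $t_{\bar u}=\epsilon$ otherwise. In the row $u_*$, use the samples
$$(\bar x+\delta h\se_1,\ u_*+[\bar x]\epsilon'h\se_1).$$
Take a smooth $\phi$ supported in $(-1/2,1/2)^m$ with $\phi(v)=v_1$ near $0$, and define
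$$G(z)=\Theta(z)\big(A\sin(\pi x_1/h)-B\phi((u-u_*)/h)\big).$$
On the samples of the row $u_*$, $G$ vanishes by the choice of $\epsilon'$. On all other samples, $|G|\leq\pi A\epsilon=\pi h^r$.

The target $F=\Pi G$ therefore satisfies $\norm{F}_{\cC^r}\lesssim1$ and $\norm{F}_\infty\lesssim h^r$. Lemma~\ref{lem:norms} and \eqref{eq:compare} give
\begin{equation}\label{eq:budget}
\norm{\hat F}_\cT\lesssim Ah^{-\sigma}=Bh^{-\mu},\qquad \norm{\hat F-F}_N\lesssim Ah^\tau .
\end{equation}

\emph{Step 2: Alternating sums along rows.}
Extend $\hat F$ to $\mR^d$ with comparable norm, and put
$$\textstyle\Phi(t,u)=h^n\sum_{\bar x}\chi(\bar x)[\bar x]\,\hat F(\bar x+th\se_1,u).$$
Let $\Phi_0=\Phi(0,\cdot)$ and $\Phi_1=\partial_t\Phi(0,\cdot)$.

Apply Lemma~\ref{lem:poisson} in $x$, with $\omega=\pi/h$ and the exponents $\sigma$, $\sigma-1$, and $\sigma-3/2$. All three exceed $n/2$. Using \eqref{eq:budget} and $|e^{iy}-1-iy|\lesssim|y|^{3/2}$, we obtain $\norm{\Phi_0}_{H^\tau}+\norm{\Phi_1}_{H^\tau}\lesssim A$ and
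\begin{equation}\label{eq:taylor}
\Phi(t,u)=\Phi_0(u)+t\Phi_1(u)+O(A|t|^{3/2})
\end{equation}
uniformly in $u$. Since $\tau>m/2+1$, both $\Phi_0$ and $\Phi_1$ have Lipschitz constants $O(A)$.

For each row, let $R(\bar u)$ be the sum of $\hat F-F$ over its samples, with the weights $h^n\chi(\bar x)[\bar x]$. By \eqref{eq:budget},
\begin{equation}\label{eq:R}
\textstyle h^m\sum_{\bar u}R(\bar u)^2\lesssim(Ah^\tau)^2 .
\end{equation}
In particular, $|R(\bar u)|\lesssim Ah^{\tau-m/2}\leq Ah$. For $\bar u\neq u_*$ with $\bar u_1\geq1/5$, the data give
\begin{equation}\label{eq:row}
\Phi(t_{\bar u},\bar u)=\kappa_hA\sin(\pi t_{\bar u})+R(\bar u),
\end{equation}
where $\kappa_h=h^n\sum_{\bar x}\chi(\bar x)\to1$.

\emph{Step 3: The regression produces the false oscillation.}
For a small $\rho>0$, take a smooth $\chi'\geq0$ of integral one, supported in $\{0<|u-u_*|<\rho\}$. Multiply \eqref{eq:row} by $h^m\chi'(\bar u)[\bar u]$, sum over $\bar u$, and insert \eqref{eq:taylor}.

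The sum involving $\Phi_0$ is $O_\rho(Ah^\tau)$ by Lemma~\ref{lem:poisson}. So is the sum involving $R$, by \eqref{eq:R}. Division by $\epsilon$ leaves
$$\textstyle h^m\sum_{[\bar u]=-1}\chi'(\bar u)\big(\Phi_1(\bar u)-\pi A+o(A)\big)=O_\rho(A/L),$$
where $o(A)$ refers to $h\to0$ with $L$ fixed. The weights on the left sum to $1/2+o(1)$. By the Lipschitz bound,
$$\Phi_1(u_*)/A=\pi+O(\rho)+O_\rho(1/L)+o(1).$$
Fix $\rho$ small and then $L$ large. For small $h$, we obtain $\Phi_1(u_*)\geq2A$.

\emph{Step 4: The row $u_*$ forces a spike.}
Equation \eqref{eq:row} at $\bar u=u_*+2h\se_1$ and the Lipschitz bound give $|\Phi_0(u_*)|\lesssim Ah$. Since $h=o(\delta)$, \eqref{eq:taylor} yields $\Phi(\delta,u_*)\geq A\delta$.

On the other hand, $F$ vanishes on the samples of the row $u_*$. These samples lie at distance $\epsilon'h$ from the points in the sum defining $\Phi(\delta,u_*)$. Hence
$$A\delta\lesssim|R(u_*)|+\epsilon'h\norm{\nabla\hat F}_\infty .$$
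As $|R(u_*)|\lesssim Ah$ and $\epsilon'\leq\pi\delta A/B$, this gives $\norm{\nabla\hat F}_\infty\gtrsim B/h$.

Lemma~\ref{lem:norms}(iii) on cubes of side $ch$, Markov's inequality, and \eqref{eq:budget} give
$$\norm{\nabla\hat F}_\infty\lesssim(ch)^{-1}\norm{\hat F}_\infty+c^{\mu-1}B/h .$$
Because $\mu>1$, the last term can be absorbed by choosing a small constant $c$. Thus $\norm{\hat F}_\infty\gtrsim B$, while $\norm{F}_\infty\lesssim h^r=o(B)$. Rescaling $F$ by a constant finishes the proof.
\end{proof}

\subsection{The Best That Regularization Can Do}
Regularization can suppress the amplification, at the price of a bias. For $0\leq\beta\leq1$, define
$$\omega=\min\big(h^{-1},\ \beta^{-1/(2S)}\big),\qquad
\mathcal E=\omega^{-r}\big(1+h^{\us}\omega^S\big).$$

\begin{theorem}\label{th:rmse}
Assume \eqref{eq:A} and $0\leq\beta\leq1$.

(i) The supremum of $\norm{\hat F-F}_2$ over all $h$-nets and all $\norm{F}_{\cC^r}\leq1$ is $\asymp\mathcal E$. The supremum of $\sC(F)$ lies between constant multiples of $\mathcal E$ and $h^{-1-d/2}\mathcal E$.

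(ii) There are one $h$-net and one $F$ with $\norm{F}_{\cC^r}\leq1$ such that $\norm{\hat F-F}_2\gtrsim h^{r\us/S}$ for all $\beta\geq0$ simultaneously.
\end{theorem}

\par The minimum of $\mathcal E$ has order $h^{r\us/S}$, and this order is attained only for $\beta\asymp h^{2\us}$. Since $\us/S\leq1/2$, \emph{no pair of orders satisfying \eqref{eq:A} guarantees more than $h^{r/2}$}. By (ii), choosing $\beta$ from the data does not help. The lower bounds rest on the following disguise of a wave.

\begin{lemma}\label{lem:disguise}
For any $\omega'\geq1$ and $A\geq1$, one can move each grid point by at most $h/(4A)$ so that $w_{\omega'}$ agrees on the samples with some $G$ satisfying $\norm{G}_\cH\lesssim Ah^{-\us}$.
\end{lemma}
\begin{proof}
By symmetry, let $\us=\tau$, and take $G=A\Theta\sin(2\pi u_1/h)$. The norm bound follows from Lemma~\ref{lem:norms}.

At each grid point, consider the centered segment of half-length $h/(4A)$ in the $u_1$ direction. If $w_{\omega'}$ vanishes on it, keep the grid point. Otherwise $\Theta=1$ on the segment, and the values of $G$ at its ends are $\pm A\sin(\pi/(2A))$, of modulus at least $1$. Since $|w_{\omega'}|\leq1$, the intermediate value theorem gives a point where $G=w_{\omega'}$.
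\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rmse}]
\emph{Upper bounds.}
Compare with $F_\omega$ in \eqref{eq:krr}, using the interpolating version and \eqref{eq:compare} when $\omega=1/h$. In both cases, $G=\hat F-F_\omega$ satisfies
\begin{equation}\label{eq:basic}
\norm{G}_N\lesssim\omega^{-r},\qquad\norm{G}_\cH\lesssim\omega^{S-r}.
\end{equation}
The sampling inequality of \cite{alt} states that, on an $h$-net in $\D$ and for $t>d/2$,
$$\norm{G}_2\lesssim\norm{G}_N+h^t\norm{G}_{H^t(\D)}.$$
With $t=\us$, this gives $\norm{\hat F-F}_2\lesssim\mathcal E$. Lemma~\ref{lem:prop} with $E\asymp h^{-1-d/2}\mathcal E$ gives the bound on $\sC(F)$.

\emph{Proof of (ii).}
Use Lemma~\ref{lem:disguise} with $A=1$ and with $\omega'$ a large multiple of $h^{-\us/S}$. For every $\beta$, \eqref{eq:compare} and \eqref{eq:principle} show that the error for the target $w_{\omega'}$ is $\gtrsim1$. Divide by $\norm{w_{\omega'}}_{\cC^r}\lesssim(\omega')^r$.

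\emph{Lower bound in (i).}
It suffices to find an $h$-net and a target $F=w_{\omega'}$, with $\omega'\asymp\omega$, such that
\begin{equation}\label{eq:wave}
\norm{\hat F-F}_2\gtrsim1+h^{\us}\omega^S .
\end{equation}
Put $A=c_1h^{\us}\omega^S$. The constant $c_1$ will be small, and a threshold $A_0\geq1$ will be large.

Suppose first that $A<A_0$. Then $\omega=\beta^{-1/(2S)}$ for small $h$. Comparison with $G=0$ in \eqref{eq:krr} gives $\norm{\hat F}_\cH\leq\beta^{-1/2}=\omega^S$ for any wave and any sample. Taking $\omega'$ to be a large multiple of $\omega$ in \eqref{eq:principle} proves \eqref{eq:wave}.

Suppose now that $A\geq A_0$, so that $\omega\to\infty$ as $h\to0$. Take $\omega'=\omega$ and the samples of Lemma~\ref{lem:disguise}. Since $\sqrt\beta\leq\omega^{-S}$, \eqref{eq:compare} gives
$$\norm{\hat F}_\cT\lesssim Ah^{-\us}=c_1\omega^S,\qquad\norm{\hat F-F}_N\lesssim c_1 .$$
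For small $c_1$, \eqref{eq:detect} shows that $|\Lambda^h_\omega(\hat F-F)|\geq1/4$.

If each grid point in this sum is replaced by its sample, the sum becomes $O(c_1)$. The replacement changes the contribution of $F$ by $O(\omega h/A)=O(1/A_0)$. For small $c_1$ and large $A_0$, it must therefore change the contribution of $\hat F$ by at least $1/8$. Writing $J$ for the segments in Lemma~\ref{lem:disguise}, we obtain
$$\textstyle h^d\sum_J\sup_J|\nabla\hat F|\gtrsim A/h .$$

Tile $\D$ by cubes $I$ of side $\ell=ch$, with $c<1/2$ dyadic. Each cube meets at most one segment. Since $\us>d/2+1$, the scaled Sobolev embedding gives
$$\sup_I|\nabla\hat F|\lesssim\ell^{-1-d/2}\big(\norm{\hat F}_{L^2(I)}+\ell^{\us}|\hat F|_{H^{\us}(I)}\big).$$
The squares of these (Slobodeckij) seminorms sum to at most the square of the global one. By the Cauchy--Schwarz inequality,
$$A\lesssim c^{-1-d/2}\norm{\hat F}_2+c^{\us-1-d/2}A .$$
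A small $c$ gives $\norm{\hat F}_2\gtrsim A$, with a constant independent of $A_0$. Since $\norm{F}_2\leq1$, a large $A_0$ gives \eqref{eq:wave}.
\end{proof}

\subsection{Examples}
Let $m\geq n$, let $P$ select the first $n$ inputs, and let $\sigma=\tau=s>d/2+1$. Besides smoothness, the hypotheses of \cite[Theorem 1]{mym} on the dynamics are that $\det D_xf(x,0)$ is bounded away from zero, and that $f(x,\cdot)$ pushes Lebesgue measure forward to a uniformly bounded density.

\par The first example shows that the failure occurs for fixed systems, and generically.

\begin{corollary}\label{cor:generic}
There is an open ball in $[\cC^{s+1}]^n$ whose members map $\D$ into $\X$ and satisfy the hypotheses of \cite[Theorem 1]{mym}, with the following property. Use the samples of Theorem~\ref{th:sup}(ii) and any prescribed $\beta_h\in[0,h^{4s}]$. For each $\alpha>1-m/2$, the members with
$$\limsup_{h\to0}h^{-\alpha}\norm{\hat f-f}_\infty=\infty$$
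form a dense $G_\delta$ subset of the ball.
\end{corollary}
\begin{proof}
Take a small ball around $(x+Pu)/3$. Its members map $\D$ into $\X$, and their derivatives in $x$ and in the first $n$ inputs are close to $I/3$. For fixed values of the other variables, $f$ is therefore injective in these inputs, with Jacobian bounded below. Fubini's theorem gives the density bound.

By Theorem~\ref{th:sup}(ii), the bounded linear maps $f\mapsto h^{-\alpha}(\hat f-f)$ have norms tending to infinity. The Banach--Steinhaus theorem applies.
\end{proof}

\par The choice $\alpha=s-d/2$ contradicts \eqref{eq:claim}. For $m\geq3$, the choice $\alpha=0$ shows that \emph{the predicted states are unbounded as the data are refined}.

\par The second example shows that smooth dynamics do not protect the learned operator.

\begin{corollary}\label{cor:linear}
For the linear system $x^+=(x+Pu)/2$ and each $\beta\in[0,1]$, there are an $h$-net and an observable with $\norm{g}_{\rg\cH_x}\leq1$ whose root mean squared prediction error is $\gtrsim h^{s/2}$. If $\beta\leq h^{4s}$, the error is $\gtrsim1$.
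\end{corollary}
\begin{proof}
The observable $g(x)=\vartheta(2x_1)\cos(2\omega'x_1)$ has norm $\lesssim(\omega')^s$ and satisfies $g\circ f=w_{\omega'}$. After normalization, \eqref{eq:wave} gives an error $\gtrsim\omega^{-s}+(h\omega)^s$.
\end{proof}

\par For the values $n=m=1$ and $s=7/2$ quoted in \cite{mym}, the stated rate is $N^{-5/4}$. Over $h$-nets and $\cC^{s+1}$, the worst-case $\sC$ has order $N^{-1/4}$ for $\beta\leq h^{4s}$, and no $\beta$ makes it smaller than a multiple of $N^{-9/8}$. This does not conflict with the experiment in \cite{mym}, whose polynomial $f$ belongs to $\cH$.

\section{Learning from Random Snapshots}\label{sec:random}
The samples of the previous section were chosen adversarially. We now draw $z_1,\dots,z_N$ independently and uniformly from $\D$, as in \cite{mym}.

\subsection{The Effective Dimension}
\begin{theorem}\label{th:iid}
Assume \eqref{eq:A}, and let $\gamma=r\nu/S$. Each of the following holds with probability tending to $1$ as $N\to\infty$.

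(i) With $\beta=(N^{-1}\log^3N)^{2\nu}$, all $F\in\cC^r$ satisfy
$$\norm{\hat F-F}_2\lesssim(N^{-1}\log^3N)^\gamma\norm{F}_{\cC^r}.$$

(ii) Let $W=\sum_{j\geq1}j^{-2}2^{-jr}w_{2^j}\in\cC^r$. Fix a linear function $F_0$ and $\varepsilon>0$. The target $F=F_0+\varepsilon W$ satisfies
$$\inf_{\beta\geq0}\norm{\hat F-F}_2\geq c\,N^{-\gamma}(\log N)^{-\gamma-2},$$
where $c>0$ may also depend on $F_0$ and $\varepsilon$.
\end{theorem}

\par Since $S\geq d\nu$, we have $\gamma\leq r/d$, with equality exactly when $\sigma/n=\tau/m$. Equal orders give $\gamma=r/(2\max(n,m))$.

\par The reason for (ii) is that random samples are nearly separated by one variable alone. Functions that oscillate only in that variable can fit any labels at a moderate norm. The main task is to treat samples that fall close together.

\begin{lemma}\label{lem:fit}
With probability $1-O(1/\log N)$, every function $Y$ that vanishes unless $x_1,u_1\geq1/4$ agrees on the samples with some $G$ satisfying
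$$\norm{G}_\cH\lesssim(N\log N)^\nu\max_i|Y(z_i)| .$$
\end{lemma}
\begin{proof}
By symmetry, let $\nu=\tau/m$. Put $\ell=(N\log N)^{-1/m}$ and use the scaled variable $y=(x,u/\ell)$, with samples $y_i$. Let $u^{(i)}$ be the input part of $z_i$, and let $J_i$ be the set of $j\neq i$ with $|u^{(j)}-u^{(i)}|_\infty\leq\ell$. Define
$$\varphi_i(z)=\varrho\Big(\frac{u-u^{(i)}}{\ell}\Big)\prod_{j\in J_i}\frac{(y-y_j)^\top(y_i-y_j)}{|y_i-y_j|^2}.$$
Then $\varphi_i(z_j)=\delta_{ij}$, so $G=\Theta\sum_iY(z_i)\varphi_i$ interpolates $Y$.

On the support of $\varphi_i$ in $[-2,2]^d$, each affine factor and its $y$-gradient are $O(|y_i-y_j|^{-1})$. Taking up to $2k$ derivatives costs a factor $O((1+|J_i|)^{2k})$. At any point of this support, at most $1+|J_i|$ of the functions $\varphi_j$ are nonzero. Powers of $1+|J_i|$ can be absorbed into $C_1^{|J_i|}$ for a constant $C_1$.

Lemma~\ref{lem:norms}(ii) with $a=1$ and $b=\ell$, and the Cauchy--Schwarz inequality, therefore give
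$$\textstyle\norm{G}_\cH^2\lesssim\ell^{-2\tau}\max_i|Y(z_i)|^2\cdot\ell^m\sum_iV_i,$$
where $V_i=\prod_{j\in J_i}C_1|y_i-y_j|^{-2}$.

The density of $y_j$ is $O(\ell^m)$. The probability that some pair has $|y_i-y_j|<1/N$ is thus $O(N^2\ell^mN^{-d})=O(\ell^m)$. Off this event, $V_i$ equals the variable $V_i'$ obtained by replacing each distance by its maximum with $1/N$.

Given $z_i$, the other samples are independent. Since $d\geq2$, the integral of $\max(|y|,1/N)^{-2}$ over a fixed bounded set is $O(\log N)$. Hence
$$\mathbb EV_i'\leq\big(1+O(\ell^m\log N)\big)^{N-1}=O(1).$$
So $\ell^m\sum_iV_i'$ has mean $O(1/\log N)$, and it is at most $1$ with probability $1-O(1/\log N)$. Finally, $\ell^{-\tau}=(N\log N)^\nu$.
\end{proof}

\begin{lemma}\label{lem:sampling}
Let $\lambda=(N^{-1}\log^3N)^\nu$. With probability tending to $1$, all $G\in\cT$ satisfy $\norm{G}_2^2\leq2\norm{G}_N^2+\lambda^2\norm{G}_\cT^2$.
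\end{lemma}
\begin{proof}
Give $\cT$ the Hilbert norm $\norm{G}_\lambda^2=\norm{G}_2^2+\lambda^2\norm{G}_\cT^2$. The tensor product of two Stein extension operators is bounded for both terms. Fourier inversion and the Cauchy--Schwarz inequality give $G(z)^2\leq R\norm{G}_\lambda^2$, where
$$R\lesssim\int\frac{d\xi\,d\eta}{1+\lambda^2\jb\xi^{2\sigma}\jb\eta^{2\tau}}
\lesssim\lambda^{-1/\nu}\log\frac1\lambda\lesssim\frac N{\log^2N}.$$
Here we used that $\{\jb\xi^\sigma\jb\eta^\tau\leq t\}$ has volume $O(t^{1/\nu}\log 2t)$, and that $\nu>1/2$.

We apply Oliveira's inequality \cite[Lemma 1]{oliveira}. It concerns i.i.d.\ vectors with squared norm at most $R$ and second moment operator of norm at most $1$. Their empirical second moment is within $1/2$ of its mean in operator norm, except with probability at most $4N^2e^{-cN/R}$, for an absolute $c>0$. The bound is dimension-free and passes to separable Hilbert spaces by projection.

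For the representers of evaluation at $z_i$, it gives $\norm{G}_2^2-\norm{G}_N^2\leq\frac12\norm{G}_\lambda^2$ for all $G$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iid}]
For (i), let $\norm{F}_{\cC^r}\leq1$, $\beta=\lambda^2$, and $\omega=\lambda^{-1/S}$. Comparison with $F_\omega$ in \eqref{eq:krr} gives \eqref{eq:basic} on any sample. Lemma~\ref{lem:sampling} then gives $\norm{\hat F-F}_2\lesssim\omega^{-r}=\lambda^{r/S}$.

For (ii), allow constants to depend on $F_0$ and $\varepsilon$. Choose $j_0$ with $2^{j_0S}\asymp(N\log N)^\nu$. The function $F_0$ and the terms with $j\leq j_0$ have total $\cH$-norm $\lesssim j_0^{-2}2^{j_0(S-r)}$. The remaining terms have total supremum $\lesssim j_0^{-2}2^{-j_0r}$, and we interpolate them by Lemma~\ref{lem:fit}. By \eqref{eq:compare}, for all $\beta\geq0$,
$$\norm{\hat F}_\cH\lesssim j_0^{-2}2^{j_0(S-r)} .$$
Let $j=j_0+l$ for a constant $l$. By \eqref{eq:detect},
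$$|\Lambda_{2^j}\hat F|\lesssim2^{-l(S-r)}j_0^{-2}2^{-jr}.$$

The frequencies of the other waves differ from $2^j$ by at least $2^{j-1}$. Their contribution to $\Lambda_{2^j}F$, and that of $F_0$, therefore decays faster than any power of $2^{-j}$. Thus
$$\Lambda_{2^j}F=(\varepsilon/2+o(1))\,j^{-2}2^{-jr}.$$
Since $r<S$, a large $l$ gives
$$\norm{\hat F-F}_2\gtrsim|\Lambda_{2^j}(\hat F-F)|\gtrsim j_0^{-2}2^{-j_0r},$$
which is the claimed bound.
\end{proof}

\subsection{Example}
Let $\sigma=\tau=s>d/2+1$, $r=s+1$, and $m>n$. For small $\varepsilon$, the system
$$x^+=(x+Pu)/3+\varepsilon W(x,u)\,\se_1$$
lies in the ball of Corollary~\ref{cor:generic}. By Theorem~\ref{th:iid}(ii), its error on random snapshots is at least $N^{-(s+1)/(2m)}$ up to logarithms, for every choice of $\beta$. This contradicts the rate $N^{-(s/d-1/2)}$ whenever
$$s(m-n)>(m+1)(m+n),$$
for instance when $n=1$, $m=2$, and $s>9$.

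\par For a single-input system with $n$ states, equal orders give the effective dimension $2n$ in place of $n+1$. When $n=m$, as in the experiment of \cite{mym}, random snapshots lose at most logarithms in the root mean squared error.

\section{Conclusions and Open Problems}
For noise-free data on cubes and smoothness in the range \eqref{eq:A}, this paper has determined the price of separating the state and input features. The proportional bound of \cite{mym} holds on a product grid but does not follow from the fill distance. With little or no regularization, the predictions can diverge. With the best regularization, the fill distance guarantees at most half of the optimal order.

\par Two design rules follow. Exact data should still be regularized. For random snapshots, the kernel orders should be proportional to the state and input dimensions, which restores the order $N^{-r/d}$ up to logarithms. The lower bounds use the space $\cH$ only through Lemma~\ref{lem:norms}(i) and the fact that it contains the linear functions. They therefore also hold for the plain product kernel $\kappa\varkappa$, a structure used in \cite{bevanda}.

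\par The exact order of the proportional error has been found only for $h$-nets with $\beta\leq h^{2S}$. For larger $\beta$, Theorem~\ref{th:rmse} leaves a gap of a factor $h^{-1-d/2}$, and for random snapshots we have only a lower bound on it. It is also open whether unregularized regression attains the exponent $\gamma$ on random snapshots, and how the amplification in Theorem~\ref{th:sup} compounds over multi-step predictions.

\end{document}
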